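# Corrupt Bandits under Constraints: All the Minimax Rates of Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which the rewards are unobserved, the feedback is locally private, and rewards and feedback are linked by an arbitrary known constraint. For every such problem with finitely many arms and outcomes, we give a formula for the minimax regret that is exact up to a constant factor, uniformly in the horizon $T$ and the privacy level $\epsilon\le1$. We then find all the rates that occur when the constraint is given by polynomial inequalities. With $t=\epsilon^2T$, the minimax regret is either zero or within constant factors of
$$\epsilon^{-2}\,t^{\alpha_0}(\log t)^{\alpha_1}(\log\log t)^{\alpha_2}\cdots(\log^{(k)}t)^{\alpha_k},$$
where $k$ is finite and the $\alpha_i$ are nonnegative rationals with sum at most one. Conversely, every such expression is the rate of some problem.

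**Keywords:** corrupt bandits, partial monitoring, local privacy, minimax regret, iterated logarithm

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and tries to collect as much reward as the best arm would. Often the learner does not see this reward. Clicks get lost, and users randomize their answers to protect themselves (Warner, 1965). Gajane, Urvoy and Kaufmann (2018) introduced *corrupt bandits* to model this situation. They found the optimal problem-dependent regret for unrelated Bernoulli arms with invertible corruption functions, and showed that local privacy costs a factor of order $\epsilon^{-2}$. Basu et al. (2019) and Ren et al. (2020) gave further bounds for unrelated arms.

Gajane et al. observe that their problem falls outside finite partial monitoring because it constrains the environment. Without constraints, a finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). We ask what replaces this list when constraints are allowed. The natural ones, such as independence between the corruption and the reward or a corruption parameter shared by several arms, are polynomial and rarely convex.

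Existing general results lose at least logarithmic factors. Kirschner et al. (2023) treat linear games with a convex parameter set. Lattimore (2022) determines the regret of adversarial games with infinitely many outcomes up to subpolynomial factors. The decision-estimation coefficient (Foster et al., 2021) covers nonconvex classes and has a locally private version (Chen and Rakhlin, 2025), but it need not be tight when rewards are hidden (Foster et al., 2023).

We give the complete list, up to constant factors, for locally private feedback. At this precision one must pay for testing a model at many sample sizes. This is the law of the iterated logarithm as it appears in Farrell (1964) and in the gap entropy of Chen et al. (2017). We first give a formula that accounts for this cost exactly, using a weight for each model and each sample size. We then show that, under polynomial constraints, the worst case over these weights is captured by a finite tree of subsets of arms. This reduces the classification to polyhedral geometry.

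Section 2 defines the problem and the formula. Sections 3 and 4 give the lower bound and a matching algorithm. Section 5 states the classification, and Section 6 gives examples. Section 7 proves the two bounds and outlines the classification, whose full proof is in the appendices.

## 2 The Constrained Corrupt Bandit Problem

There are $K\ge2$ arms and $S\ge2$ outcomes. Let $\mathcal P\subset\mathbb R^S$ be the probability simplex, with the Euclidean norm $|\cdot|$. A *model* $\theta$ gives each arm $a$ a mean reward $\mu_a(\theta)\in[0,1]$ and an outcome law $\theta_a\in\mathcal P$. Its gaps are $\Delta_a(\theta)=\max_b\mu_b(\theta)-\mu_a(\theta)$.

A *problem* is a known nonempty set of models $\Theta\subset([0,1]\times\mathcal P)^K$. It is *semialgebraic* if $\Theta$ is a finite Boolean combination of polynomial inequalities. A Bernoulli corrupt bandit has $S=2$ and $\theta_a=\mathcal B(g_a(\mu_a))$. Any finite stochastic partial monitoring game, with any restriction on the law of the environment, is also of this form.

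A channel $Q$ on the outcomes is *$\epsilon$-locally private* if $Q(\cdot\mid x)\le e^\epsilon Q(\cdot\mid x')$ for all $x,x'$. In each round the learner uses past reports to choose an arm $a$ and such a channel. A fresh outcome is drawn from $\theta_a$, and only the output of the channel is reported. With $N_a(T)$ the number of pulls of $a$, the minimax regret is
$$\mathfrak R_{T,\epsilon}=\inf_{\text{learners}}\ \sup_{\theta\in\Theta}\ \sum_a\Delta_a(\theta)\,\mathbb E_\theta N_a(T).$$

Throughout, $0<\epsilon\le1$ and $t=\epsilon^2T\ge1$. The symbols $\lesssim$ and $\asymp$ hide constant factors. We write $\lg x=\max(1,\log x)$, $L_0=t$ and $L_{k+1}=\lg L_k$.

**Codes and traps.** A *code* assigns to each model $\theta$, arm $a$ and integer $i$ nonnegative weights $w(j\mid\theta,a,i)$ with $\sum_{j\in\mathbb Z}w(j\mid\theta,a,i)\le1$. A *state* is a pair $(j,p)\in\mathbb Z^K\times\mathcal P^K$. It represents a learner who has about $m_b/\epsilon^2$ reports from each arm $b$, where $m_b=2^{j_b}$, and who estimates its law by $p_b$.

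**Definition 1.** Fix a code $w$, $R>0$ and $C\ge1$. A model $\theta\in\Theta$ *objects to arm $a$* at the state $(j,p)$ if
$$u:=\frac{m_a\Delta_a(\theta)}{R}\ge1\qquad\text{and}\qquad m_b|p_b-\theta_b|^2\le C\log\frac{e\,u}{w(j_b\mid\theta,a,j_a)}\quad\text{for all }b.\tag{1}$$
The state is an *$(R,C)$-trap* if all $m_b\le Ct$ and every arm has an objector. Set
$$V_C(t)=\sup\{R:\text{every code has an }(R,C)\text{-trap}\},\qquad V=V_1,$$
with $\sup\emptyset=0$.

An objector is thus a model that remains plausible and under which the arm has already cost too much. A trap remains one when $R$ decreases or $C$ increases.

**Lemma 1.** $V(t)\le V(Ct)\le V_C(t)\le2C\,V(t)$. If some arm is optimal in every model, then $V=0$. Otherwise $1\lesssim V(t)\le t$.

*Proof.* The first two inequalities are immediate. For $C=2^h$, shifting all levels and codes by $h$ gives $V_C=CV$, which implies the third. If every arm has a positive gap in some model, then $j=(-1,\dots,-1)$ gives a trap for a fixed $R>0$. The other claims follow from $u\ge1$. ∎

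## 3 Lower Bound on the Regret

**Theorem 1.** For every problem,
$$\mathfrak R_{T,\epsilon}\ \ge\ \frac{V(\epsilon^2T)}{200\,e\,K^6S\,\epsilon^2}.$$

The proof, in Section 7.1, extracts a code without traps from any learner with small regret. The weight of level $j$ measures how much the reports received at that level influence the learner's decisions.

## 4 An Algorithm for Constrained Corrupt Bandits

The algorithm uses $S$-ary randomized response. With probability $\gamma=(e^\epsilon-1)/(e^\epsilon-1+S)$ the outcome is reported, and otherwise a uniform symbol is. This channel is $\epsilon$-locally private.

For $j\ge1$, form the unbiased linear estimate of $\theta_b$ from the first $\lceil(2^j-1)/\epsilon^2\rceil$ reports of arm $b$. Let $\hat p_{b,j}$ be its projection on $\mathcal P$, and let $\hat p_{b,0}$ be uniform.

> **Algorithm 1.** *Input:* $R$, $C$ and a code with no $(R,C)$-trap. In each round:
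> 1. For each arm $b$, pulled $N_b$ times so far, set $j_b=\lfloor\log_2(1+\epsilon^2N_b)\rfloor$ and $p_b=\hat p_{b,j_b}$.
> 2. Pull an arm that has no objector at $(j,p)$.

**Theorem 2.** There is $C=C(S)$ such that, for every problem and every $R>V_C(t)$, Algorithm 1 has regret at most $4K(K+1)R/\epsilon^2$ in every model.

Spreading the error probability over geometric sample sizes is classical (Darling and Robbins, 1967). Theorem 1 shows that no other device can gain more than a constant factor.

**Corollary 1.** For every problem, with constants depending only on $K$ and $S$,
$$\mathfrak R_{T,\epsilon}\ \asymp\ \epsilon^{-2}V(\epsilon^2T)\ \asymp\ \epsilon^{-2}\,\mathfrak R_{\lceil\epsilon^2T\rceil,1}.$$

## 5 The Minimax Rates under Local Differential Privacy

The next two theorems are our main result.

**Theorem 3.** Consider a semialgebraic problem. If some arm is optimal in every model, then $\mathfrak R_{T,\epsilon}=0$. Otherwise there are an integer $k$ and rationals $\alpha_0,\dots,\alpha_k\ge0$ with $\sum_i\alpha_i\le1$ such that
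$$\mathfrak R_{T,\epsilon}\ \asymp\ \epsilon^{-2}\prod_{i=0}^kL_i^{\alpha_i}\qquad\text{for all }0<\epsilon\le1\text{ and }T\ge\epsilon^{-2}.\tag{2}$$
The constants depend only on the problem.

**Theorem 4.** For all rationals $\alpha_0,\dots,\alpha_k\ge0$ with $\sum_i\alpha_i\le1$, some semialgebraic problem satisfies (2).

The nonzero rates are therefore exactly the weighted geometric means, with rational weights, of $t,\log t,\log\log t,\dots$ and $1$. For instance, $\sqrt{\log t}$ and $t^{1/3}(\log\log\log t)^{2/3}$ occur. The rates $\sqrt t\log t$, $\log t/\log\log t$, $e^{\sqrt{\log t}}$ and $\log^*t$ do not.

The same holds without a privacy mechanism if the feedback is already noisy.

**Corollary 2.** Suppose that the outcomes are observed directly and all have probability at least $\pi_0>0$ in every model. Then the minimax regret is of order $V(T)$. For a semialgebraic problem it is zero or has the form (2) with $\epsilon=1$.

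This covers Bernoulli corrupt bandits with any semialgebraic corruption functions valued in $[\pi_0,1-\pi_0]$, invertible or not, and any semialgebraic constraint between the arms.

## 6 Examples

### 6.1 Non-invertible corruption

Gajane et al. conjectured that their invertibility assumption can be weakened to $g_a(\mu_a)\ne g_a(\max_b\mu_b)$ for all suboptimal $a$. This is not enough. Take $g_1(x)=x$ and $g_2(x)=\frac14+|x-\frac12|$. The means $(\frac12,\frac14)$ and $(\frac12,\frac34)$ both satisfy the condition. They give the same feedback, so the two regrets of any learner add up to $T/4$.

### 6.2 The code cannot be omitted

The following is a bandit version of the testing problem of Farrell (1964). The parameters are $0<v\le1$ and $0\le\delta\le\sqrt v$. The law of arm 1 is an injective affine image of $(\sqrt v,\delta)$, and that of arm 2 is constant. The gaps are $\Delta_1=\delta^2/v$ and $\Delta_2=v\,\mathbf 1\{\delta=0\}$.

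In an $(R,1)$-trap with objectors $(v,\delta)$ and $(v',0)$,
$$R^2u_1u_2=m_1m_2\,\frac{\delta^2v'}{v}\le2t\,m_1\big(\delta^2+(\sqrt v-\sqrt{v'})^2\big)\lesssim t\,\big(\lg(u_1u_2)+\ell\big),$$
where $\ell$ is the largest $\log(1/w)$ involved. So deleting $w$ from (1) would give a value $O(\sqrt t)$. The code $w(j)=(1+|j|)^{-2}/4$ gives $V\lesssim\sqrt{tL_2}$.

Conversely, take $m_2=2^{\lfloor\log_2t\rfloor}$, $v=\sqrt{L_2/t}$ and $R=m_2v$. For any code, some level with $R\le2^{j_1}\le t$ has $w(j_1\mid(v,0),2,j_2)\lesssim1/L_1$. Put $\delta^2=Rv2^{-j_1}$ and let $p$ be the laws of $(v,\delta)$. This is an $(R,O(1))$-trap. Hence $V(t)\asymp\sqrt{t\log\log t}$.

## 7 Elements of Proofs

### 7.1 Proof of Theorem 1

**Reduction to one channel.** Let $W$ be randomized response with $\gamma=1-e^{-\epsilon}\le\epsilon$. For an $\epsilon$-locally private $Q$, let $\bar Q$ be its average over the inputs. Then $Q'(\cdot\mid x)=\bar Q+(Q(\cdot\mid x)-\bar Q)/\gamma$ is a probability measure, and $W$ followed by $Q'$ equals $Q$. (Kairouz et al., 2016, give a related domination for binary inputs.)

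We may therefore assume that the learner has a random seed and reads, for each arm, an independent stack of outputs of $W$. These outputs have probabilities at least $1/(eS)$, so
$$\chi^2(Wp_b\,\|\,W\theta_b)\le eS\epsilon^2|p_b-\theta_b|^2.\tag{3}$$

**The code.** Suppose the regret is at most $\rho/\epsilon^2$ in every model, with $\rho>0$. Put
$$\eta=\frac1{eKS},\qquad\delta=\frac1{200K^5},\qquad R=\frac{\rho}{\eta\delta},\qquad n(j)=\lfloor\eta2^j/\epsilon^2\rfloor.$$
Fix $(\theta,a,i)$ with $u=2^i\Delta_a(\theta)/R\ge1$; other triples play no role. By Markov's inequality, the event $E=\{N_a(T)>n(i)\}$ has $\mathbb P_\theta(E)\le\delta/u$.

Let $\mathcal G_{b,j}$ be generated by the seed, the stacks other than $b$, and the first $n(j)$ entries of stack $b$. Let
$$D_{b,j}=\mathbb P_\theta(E\mid\mathcal G_{b,j})-\mathbb P_\theta(E\mid\mathcal G_{b,j-1}).$$
With norms in $L^2(\mathbb P_\theta)$, orthogonality gives $\sum_j\|D_{b,j}\|^2\le\delta/u$. Since $\sum_{h\ge0}2^{-h/2}<4$, the following is a code:
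$$w(j\mid\theta,a,i)=\frac{u}{4K\delta}\sum_b\sum_{h\ge0}2^{-h/2}\|D_{b,j-h}\|^2.$$

**The code has no $(R,1)$-trap.** Suppose $(j,p)$ is one, and run the learner with outcome laws $p$. As $\sum_bn(j_b)<T$, some arm $b$ is pulled more than $n(j_b)$ times. There is an arm $a$ which is the first to do so with probability at least $1/K$. This event depends only on the seed and the first $n(j_b)$ entries of each stack $b$.

Let $\theta$ object to $a$, and take $E$ and $u$ as above with $i=j_a$. Let $\Lambda_{b,l}$ be the likelihood ratio of $p$ to $\theta$ on the first $n(l)$ entries of stack $b$, and let $\Lambda_b=\Lambda_{b,j_b}$. Number the arms so that $d_b=m_b|p_b-\theta_b|^2$ is nondecreasing. Then
$$\frac1K\le\mathbb E_\theta\Big[\mathbf 1_E\prod_b\Lambda_b\Big]=\mathbb P_\theta(E)+\sum_b\mathbb E_\theta\Big[\mathbf 1_E(\Lambda_b-1)\prod_{c<b}\Lambda_c\Big].\tag{4}$$

By (3), $\|\Lambda_{b,j_b-h}\|^2\le\exp(2^{-h}d_b/K)$, and so $\|\Lambda_{b,j_b-h}-1\|^2\le2^{-h}e^{d_b/K}$. Expand $\Lambda_b-1$ into its martingale differences for $(\mathcal G_{b,l})_l$. The product over $c<b$ is measurable for all these $\sigma$-fields and independent of stack $b$. By two uses of Cauchy–Schwarz and then (1), the $b$-th term in (4) is at most
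$$\exp\Big(\sum_{c\le b}\frac{d_c}{2K}\Big)\sum_{h\ge0}2^{-h/2}\|D_{b,j_b-h}\|\ \le\ 4e^{d_b/2}\sqrt{\frac{K\delta\,w(j_b\mid\theta,a,j_a)}{u}}\ \le\ 4\sqrt{eK\delta}.$$
Thus $1/K\le\delta+4K\sqrt{eK\delta}<1/(2K)$, a contradiction. Hence $V(t)\le R$. ∎

For Corollary 2, repeat this proof on the raw outcomes with $\epsilon=1$, replacing $eS$ by $1/\pi_0$. The matching upper bound holds because the learner can randomize the outcomes itself.

### 7.2 Proof of Theorem 2

The channel of Section 4 has $\gamma\ge\epsilon/(S+2)$. By Hoeffding's inequality for each coordinate, there is $C=C(S)\ge2$ such that
$$\mathbb P_\theta\big(2^j|\hat p_{b,j}-\theta_b|^2>Cz\big)\le e^{-2z}\qquad(j\ge0,\ z\ge1).$$
Since $R>V_C(t)$, a code without traps exists. As $2^{j_b}\le1+t\le Ct$, step 2 is always possible.

Let $\theta$ be the true model and $u_i=2^i\Delta_a(\theta)/R$. If $u_i\ge1$, arm $a$ is pulled at level $i$ only when $\theta$ violates the second condition in (1). The probability that this ever happens is at most
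$$\sum_{b,j}\Big(\frac{w(j\mid\theta,a,i)}{eu_i}\Big)^2\le\frac K{u_i^2}.$$
At most $2^{i+1}/\epsilon^2$ pulls take place at level $i$. Arm $a$ therefore contributes at most
$$\frac{2R}{\epsilon^2}\Big(\sum_{u_i<1}u_i+\sum_{u_i\ge1}\frac K{u_i}\Big)\le\frac{4(K+1)R}{\epsilon^2}.\qquad∎$$

### 7.3 Proof outline for Theorem 3

The definition of $V$ quantifies over all codes, so elimination of quantifiers does not apply to it. We replace it with *cascades*. A cascade is a family of states indexed by a tree of blocks of arms. Each block slides through many sample sizes while the objectors of the arms outside it stay fixed. A cascade defeats every code, and its existence is a semialgebraic condition.

For the converse we use one particular code. It favours every sample size that is a semialgebraic function of the model. We take a trap for this code at an infinite horizon. If an objector gives tiny weight to one of the sample sizes, that size can be rescaled while the objector stays fixed. Combining rescaled copies of the trap gives a cascade. Finally, the parameters of the cascade are rounded to products of powers of the $L_k$ without decreasing the regret. Appendix I gives the details.

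## 8 Conclusion

Under local privacy, the minimax regret of every problem with finitely many arms and outcomes is $\epsilon^{-2}V(\epsilon^2T)$ up to constants. Under polynomial constraints, the four classical rates are replaced by zero and the rational geometric means of $1$, $t$ and the iterated logarithms of $t$.

Some questions remain. Our proof gives no procedure for computing the exponents, and Algorithm 1 is not claimed to be efficient. We also do not cover non-private feedback with arbitrarily rare outcomes, where (3) fails.

## Appendix I. Proof of Theorem 3

By Corollary 1 and Lemma 1, we may assume $V\gtrsim1$, and we must show $V\asymp\prod_kL_k^{\alpha_k}$.

We use three standard facts on real closed fields (Bochnak et al., 1998).

- Every first-order formula is equivalent to a quantifier-free one, so embeddings of real closed fields preserve formulas.
- The ordered field generated by one element over a real closed field is determined by the cut of that element.
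- Every element of the real closure of a field is a semialgebraic function of finitely many of its generators.

### A. Cascades

A *pattern* is a rooted tree of nonempty blocks $B_0=\{1,\dots,K\},B_1,\dots,B_r$, together with positive rationals $\kappa_{ib}$ for $i\ge1$ and $b\in B_i$. Each block $B_i$ with $i\ge1$ is a proper subset of its parent $B_{i^-}$, and siblings are disjoint. Let $i(a,b)$ index the smallest block containing $a$ and $b$, and let $i(a)=i(a,a)$.

Take positive parameters $(t,R,(u_a),(y_a),(N_i),(z_i))$ with $N_i\ge1$. For $m\in(0,t]^K$ and $s\in\prod_{i\ge1}[N_i,N_i^2]$, put
$$m_b(s)=m_b\prod_{i\ge1:\ b\in B_i}s_i^{-\kappa_{ib}}.$$
A *cascade* consists of such an $m$, points $p^i(s)\in\mathcal P^K$ and models $\theta^a(s)\in\Theta$. The point $p^i$ may depend only on the $s_l$ with $B_l\supseteq B_i$. The model $\theta^a$ may depend only on the $s_l$ with $a\in B_l$. For all $s$ we require:

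- (C1) $m_a(s)\,\Delta_a(\theta^a(s))\ge Ru_a$ for all $a$;
- (C2) $m_b(s)\,|\theta^a_b(s)-p_b^{i(a,b)}(s)|^2\le y_a$ for all $a,b$;
- (C3) $m_b(s)\,|p^i_b(s)-p_b^{i^-}(s)|^2\le z_i$ for all $i\ge1$ and $b\in B_i$.

For a given pattern, let $\mathcal A$ be the set of positive parameter vectors that admit a cascade after each $N_i$ is replaced by some $N_i'\ge\max(N_i,1)$. This set is monotone in each coordinate. It is also invariant when $t,R,y,z$ are multiplied by a common factor.

The set $\mathcal A$ is semialgebraic. To see this, read the tree from the root: there exist $m$, $p^0$ and the $\theta^a$ with $i(a)=0$ such that, for each child $i$ and all $s_i$, there exist $p^i$ and the $\theta^a$ with $i(a)=i$, and so on. Each condition involves unknowns from one branch only. The other scales enter only through the explicit function $m_b(s)$, and are quantified universally within that condition.

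**Lemma 2.** Fix a pattern. For parameters in $\mathcal A$ with
$$u_a\gtrsim1,\qquad N_i\gtrsim1,\qquad y_a\lesssim\lg u_a,\qquad z_i\lesssim\lg\lg N_i,\tag{5}$$
we have $V(t)\gtrsim R$.

*Proof.* We may assume $N_i=N_i'$. Fix a code. Draw the $\log s_i$ independently and uniformly from $\log N_i+\{0,\dots,\lfloor\log N_i\rfloor\}$. Put $j_b=\lfloor\log_2m_b(s)\rfloor$ and $p_b=p_b^{i(b)}(s)$.

Suppose $b\in B_i$ and $a\notin B_i$. Given all scales but $s_i$, the pair $(\theta^a,j_a)$ is fixed, while $j_b$ takes each value with probability $O(1/\lg N_i)$. Hence $\mathbb E\,w(j_b\mid\theta^a,a,j_a)\lesssim1/\lg N_i$. By Markov's inequality and a union bound, some $s$ has $w(j_b\mid\theta^a,a,j_a)\lesssim1/\lg N_i$ for all such triples $(a,b,i)$.

For this $s$, (C2), (C3) and (5) give
$$2^{j_b}|p_b-\theta^a_b|^2\lesssim y_a+\sum_{i:\ b\in B_i,\ a\notin B_i}z_i\lesssim\lg u_a+\log\frac1{w(j_b\mid\theta^a,a,j_a)}.$$
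With (C1), this is a $(cR,C)$-trap for constants $c,C$ that do not depend on the code. Apply Lemma 1. ∎

### B. Good curves

The next lemma is an elementary case of real tropical geometry (see Alessandrini, 2013). Logarithms of vectors are taken coordinatewise.

**Lemma 3.** The set $\log\mathcal A$ is within finite Hausdorff distance of a finite union of closed rational polyhedral cones.

*Proof.* Describe $\mathcal A$ by the signs of finitely many polynomials. Consider the hyperplanes $\langle q-q',X\rangle=0$, for distinct exponent vectors $q,q'$ of their monomials. Call $X$ *far* if all $|\langle q-q',X\rangle|$ exceed a large constant.

On the far points of a chamber of this arrangement, each polynomial has the sign of one dominant monomial. So these points lie all inside or all outside $\log\mathcal A$. Take the closures of the chambers of the first kind.

Adding a fixed far vector moves any point of such a closure into $\log\mathcal A$. Conversely, by monotonicity each point of $\log\mathcal A$ is the apex of an orthant inside $\log\mathcal A$. Finitely many slabs of fixed width cannot cover a large ball, so this orthant has a far point at bounded distance from its apex. ∎

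Put $\lambda_k=\log L_k$, which equals $L_{k+1}$ for large $t$. A *good curve* is a pattern together with a parameter vector whose first coordinate is $t$ and whose logarithm is a finite sum $\sum_k\lambda_ke_k$, with constant real vectors $e_k$. We require that, as $t\to\infty$, it satisfies (5) and its logarithm stays at bounded distance from $\log\mathcal A$. It is *rational* if the $e_k$ are.

By Lemma 3, the distance condition says that for one of the cones $\{\phi_1\ge0,\dots,\phi_q\ge0\}$, each sequence $(\phi_l(e_k))_k$ is lexicographically nonnegative. If $u=\prod_kL_k^{q_k}$ has a positive first nonzero exponent, at index $k$, then $\lg u\asymp L_{k+1}$. So, for a given number of terms, goodness depends only on the signs of finitely many rational affine forms in the $e_k$.

By Lemmas 1 and 2, every good curve satisfies
$$V(t)\gtrsim R(t).\tag{6}$$

### C. A rescaling lemma

In parts C–E we work in an ultrapower ${}^*\mathbb R$ of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$. We use transfer and countable saturation (Goldblatt, 1998). Here $x\lesssim y$ means $x\le Cy$ for a real $C$, $x\ll y$ means that $x/y$ is infinitesimal, and $o(1)$ denotes an infinitesimal.

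Fix an infinite $n>0$. Let
$$\mathcal O=\{x:|x|\le e^{Cn}\text{ for some real }C\},\qquad\mathfrak m=\{x:|x|\le e^{-Cn}\text{ for all real }C\}.$$
Then $\mathcal O$ is a convex ring with maximal ideal $\mathfrak m$. Write $x\approx y$ if $x\in y(1+\mathfrak m)$. The proof below follows the usual embedding arguments for real closed valued fields (Cherlin and Dickmann, 1983).

**Lemma 4.** Let $F'\subset F$ be countable real closed subfields of ${}^*\mathbb R$. Let $\kappa:F^\times\to\mathbb Q$ be a homomorphism that vanishes on $F'^\times$ and on the units of $\mathcal O\cap F$. For each $|\tau|\lesssim n$ there is an ordered field embedding $\sigma:F\to{}^*\mathbb R$ fixing $F'$ such that $\sigma(x)\approx xe^{\tau\kappa(x)}$ for all $x\ne0$.

*Proof.* Put $x^\sharp=xe^{\tau\kappa(x)}$ and $0^\sharp=0$. This map is multiplicative and preserves signs, and $x^\sharp-x\in\mathfrak m$ for $x\in\mathcal O\cap F$. Dividing by $x^\sharp$ shows the following:
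$$\text{if }x=y+z\ne0,\ \ y,z\in x\mathcal O,\ \ y'\approx y^\sharp,\ \ z'\approx z^\sharp,\quad\text{then }y'+z'\approx x^\sharp.\tag{7}$$
As $F$ is countable, it suffices to extend $\sigma$ from a real closed subfield $G$ to the real closure $G'$ of $G(x)$, for $x\in F\setminus G$.

*Choice of $\sigma(x)$.* We seek $x'$ with $x'-\sigma(c)\approx(x-c)^\sharp$ for all $c\in G$. Given finitely many $c$, let $c_0$ be the nearest to $x$. Then $x'=\sigma(c_0)+(x-c_0)^\sharp$ works for these $c$, by (7) applied to $x-c=(x-c_0)+(c_0-c)$. Saturation gives one $x'$ that works for all $c$. It realizes the image of the cut of $x$, so $x\mapsto x'$ extends $\sigma$ to $G'$.

*The field $G(x)$.* The relation $\sigma(f)\approx f^\sharp$ is multiplicative. It holds for $f=x-c$, and by (7) for $f=(x-c)^2+c'^2$. It therefore holds on $G(x)$.

*The real closure.* Let $0<y\in G'$. Two nonzero terms of an algebraic equation for $y$ have comparable size, so $y^q\asymp f$ for some integer $q\ge1$ and some $f\in G(x)$. Then $\sigma(y)^q\asymp\sigma(f)$, so $\sigma$ preserves membership in $\mathcal O$ and in $\mathfrak m$.

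Thus $\sigma$ induces an ordered embedding of the residue field of $G'$ into $\mathcal O/\mathfrak m$, which fixes the residue field of $G(x)$. The former field is the real closure of the latter. The induced map therefore permutes the roots of each polynomial over the latter in an order-preserving way, and so it is the identity. Hence $\sigma(y^q/f)\approx y^q/f=(y^q/f)^\sharp$, which gives $\sigma(y)\approx y^\sharp$. ∎

### D. From a trap to a cascade

Fix an infinite $t$. Call an infinite $x>0$ *deep* if $x\lesssim L_k$ for all $k\in\mathbb N$. For $1\le x\lesssim L_1$ define
$$\bar x=\begin{cases}1&\text{if }x\text{ is finite},\\x^2&\text{if }x\text{ is deep},\\L_k&\text{if }L_{k+1}\ll x\lesssim L_k.\end{cases}$$

**Lemma 5.** There are a pattern, numbers $1\le x_a\lesssim L_1$, infinite numbers $n_i\lesssim L_1$, and a point of ${}^*\mathcal A$ with first coordinate $t$ such that
$$R\asymp V(t),\qquad u_a\ge1,\qquad\lg u_a\asymp x_a,\qquad y_a\asymp\bar x_a,\qquad\log N_i=n_i^{1/i},\qquad z_i\asymp\overline{\log n_i}.$$

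*Proof.* **Step 1: a universal code.** Put $R_0=V(t)/2$. Let $f_1,f_2,\dots$ list all positive semialgebraic functions of $(\theta,2^i,R_0,L_0,\dots,L_k)$, for all $k$, that are defined over the countable field generated by the coefficients of $\Theta$. For each real horizon,
$$w(j\mid\theta,a,i)=\frac14\sum_{h\ge1}\frac{2^{-h}}{(1+|j-\log_2f_h|)^2}$$
is a code, so it has an $(R_0,1)$-trap. By transfer, there is such a trap $(j,p)$ at our infinite $t$, with objectors $\theta^a$ and $1\lesssim m_b\le t$. Put
$$U_a=\frac{m_a\Delta_a(\theta^a)}{R_0},\quad x_a=\lg U_a,\quad d_{ab}=m_b|p_b-\theta^a_b|^2,\quad\ell_{ab}=\log\frac1{w(j_b\mid\theta^a,a,j_a)}.$$
Then $x_a\lesssim L_1$ and $d_{ab}\lesssim x_a+\ell_{ab}$.

Define countable real closed fields $F_0\subset F_a\subset F$ as follows. The field $F_0$ is generated by $R_0$, all the $L_k$ and the coefficients of $\Theta$. The field $F_a$ also contains $\theta^a$ and $m_a$. The field $F$ is generated by all the $F_a$ and $p$. By the choice of the code,
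$$1+|\log(m_b/f)|\gtrsim e^{\ell_{ab}/2}\qquad\text{for every positive }f\in F_a.\tag{8}$$

Let $\mathcal N$ be the finite set of the numbers $e^{\ell_{ab}/4}$ that are infinite. Call $n\in\mathcal N$ *available* for $(a,b)$ if $x_a\lesssim\log n$ and $|\log(m_b/f)|\gg n$ for every positive $f\in F_a$. Let $n_{ab}$ be the largest available number, or $1$ if there is none. Taking $f=1$ shows that $n_{ab}\lesssim L_1$. If $\ell_{ab}\gg x_a$, then $e^{\ell_{ab}/4}$ is available by (8). Therefore
$$d_{ab}\lesssim x_a+\log n_{ab}.\tag{9}$$

**Step 2: the tree.** Start with $B_0$ alone. The *home* of $b$ is the smallest block built so far that contains $b$. A pair $(a,b)$ is *open* if $n_{ab}>1$ and $a$ lies in the home of $b$.

At step $i=1,2,\dots$, choose an open pair $(a_i,b_i)$ with the largest $n_{ab}$. Among ties, choose one for which the home of $b_i$ has the most elements. Put $n_i=n_{a_ib_i}$.

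The positive elements of $F$ form a $\mathbb Q$-vector space under multiplication. By availability, $m_{b_i}$ lies outside the subspace spanned by the positive elements of $F_{a_i}$ and the $x$ with $|\log x|\lesssim n_i$. Choose a linear form $\kappa_i$ that vanishes on this subspace and has $\kappa_i(m_{b_i})=1$, and extend it by $\kappa_i(-x)=\kappa_i(x)$. Write $\kappa_{ib}=\kappa_i(m_b)$ for every arm $b$. Then
$$x_{a_i}\lesssim\log n_i,\qquad\text{and}\qquad\kappa_{ib}\ne0\ \Longrightarrow\ n_{a_ib}\ge n_i.\tag{10}$$

Let $B_i$ consist of the arms $b$ that have the same home as $b_i$ and satisfy $\kappa_{ib}>0$. That home is its parent, and $a_i\in B_{i^-}\setminus B_i$. The pair $(a_i,b_i)$ is no longer open, and no pair ever becomes open. So the process ends with no open pair, and $n_1\ge n_2\ge\dots\ge n_r$.

Put $\nu_i=n_i^{1/i}$ and $N_i=e^{\nu_i}$. Then $\nu_1\gg\nu_2\gg\cdots$ and $\nu_i\gg\overline{\log n_i}$.

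**Step 3: copies of the trap.** A *copy* is an ordered embedding $\sigma:F\to{}^*\mathbb R$ that fixes $F_0$ and satisfies $\log\sigma(x)=(1+o(1))\log x+o(1)$ for $x>0$. Checking the three cases in the definition of $\bar x$ gives
$$0\le d\lesssim x\ \Longrightarrow\ \sigma(d)\lesssim\bar x\qquad(d\in F).\tag{11}$$

For $s\in\prod_i[N_i,N_i^2]$ we define copies along the tree, starting from $\sigma_0=\mathrm{id}$. Given $\sigma_{i^-}$, apply Lemma 4 to the fields $\sigma_{i^-}(F_{a_i})\subset\sigma_{i^-}(F)$, with $n=n_i$, $\kappa=\kappa_i\circ\sigma_{i^-}^{-1}$ and $\tau=-\log s_i$. Its hypothesis holds because a copy preserves the property $|\log x|\lesssim n_i$ in both directions. Composing with $\sigma_{i^-}$ gives $\sigma_i$ with
$$\sigma_i=\sigma_{i^-}\text{ on }F_{a_i},\qquad\sigma_i(x)\approx\sigma_{i^-}(x)\,s_i^{-\kappa_i(x)},\tag{12}$$
where $\approx$ refers to $n=n_i$. This is again a copy, since $\kappa_i(x)\ne0$ implies $|\log x|\gg n_i\gtrsim\log s_i$. It depends only on the $s_l$ with $B_l\supseteq B_i$.

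Define $p^i=\sigma_i(p)$ and $\theta^a(s)=\sigma_{i(a)}(\theta^a)$, which lies in ${}^*\Theta$. Write $m^i_b=\sigma_i(m_b)$. For $b\in B_i$ we have $m_b(s)\lesssim m_b^i$, and $m_b(s)\asymp m_b^{i(b)}$.

We need two estimates for a single step. Since $\sigma_i$ and $\sigma_{i^-}$ agree on $\theta^{a_i}$, every arm $b$ satisfies
$$\min(m^i_b,m^{i^-}_b)\,|p^i_b-p_b^{i^-}|^2\le2\sigma_i(d_{a_ib})+2\sigma_{i^-}(d_{a_ib}).\tag{13}$$
Moreover,
$$\kappa_{ib}=0\text{ and }d_{a_ib}\lesssim\log n_i\ \Longrightarrow\ m_b^i\asymp m_b^{i^-}\text{ and }m_b^{i^-}|p^i_b-p^{i^-}_b|^2=o(1).\tag{14}$$
Indeed, let $\xi=\sqrt{m_b}\,(p_b-\theta_b^{a_i})$. The coordinates of $\sigma_{i^-}(\xi)$ lie in $\mathcal O$, so by (12) those of $\sigma_i(\xi)-\sigma_{i^-}(\xi)$ lie in $\mathfrak m$. Also $m^i_b\approx m_b^{i^-}$, and (14) follows.

**Step 4: conditions (C1) and (C3).** We have
$$m_a(s)\Delta_a(\theta^a(s))\asymp R_0\,\sigma_{i(a)}(U_a)\gtrsim R_0\sqrt{U_a}.$$
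If $b\in B_i$, then $a_i$ was in the home of $b$ at step $i$, so $n_{a_ib}\le n_i$. By (9) and (10), $d_{a_ib}\lesssim\log n_i$. Now (11) and (13) give $m_b(s)|p^i_b-p^{i^-}_b|^2\lesssim\overline{\log n_i}$.

**Step 5: condition (C2).** Fix $a,b$ and put $g=i(a,b)$. Let $I$ index the blocks that contain $a$ but not $b$. They form a chain descending from $B_g$, and $a_i\in B_g$ for $i\in I$. We have
$$\theta^a_b(s)-p_b^g=\big(\theta^a_b(s)-p_b^{i(a)}\big)+\sum_{i\in I}\big(p_b^i-p_b^{i^-}\big).\tag{15}$$
We show that $m_b(s)$ times the squared norm of each term is $\lesssim\bar x_a$.

*Case 1: no child of $B_g$ contains $b$.* Then $m_b(s)\asymp m_b^g$. No pair is open at the end, so $n_{a'b}=1$ for all $a'\in B_g$. By (9) and (10), estimate (14) applies to every $i\in I$, and $d_{ab}\lesssim x_a$. Then (11) bounds the first term of (15).

*Case 2: a child $B_l$ of $B_g$ contains $b$.* Then $m_b(s)\lesssim m_b^g\,e^{-\kappa_{lb}\nu_l}$. The home of $b$ is $B_g$ at steps $g+1,\dots,l$, so $n_{a'b}\le n_l$ for all $a'\in B_g$. Each $i\in I$ is of one of three kinds.

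1. *$i<l$ and $\kappa_{ib}=0$.* Here $n_{a_ib}\le n_l\le n_i$, so (14) applies.
2. *$i<l$ and $\kappa_{ib}\ne0$.* By (10), $n_i=n_{a_ib}=n_l$, and $(a_i,b)$ was open at step $i$. The tie rule forces $B_{i^-}=B_g$. As $b\notin B_i$, we get $\kappa_{ib}<0$, so $m_b^i\gtrsim m_b^{i^-}$.
3. *$i>l$.* Here $m_b^i/m_b^{i^-}=e^{O(\nu_i)}=e^{o(\nu_l)}$.

Consequently $m_b^i\ge m_b^g\,e^{-o(\nu_l)}$ along the whole chain. So there is a real $c>0$ with $m_b(s)\le e^{-c\nu_l}m_b^i$ for all $i\in I\cup\{g\}$.

Terms of the first kind therefore contribute $o(1)$. For the other two kinds, $n_i\le n_l$, so $d_{a_ib}\lesssim\log n_l$. By (11) and (13), they contribute $O(e^{-c\nu_l}\,\overline{\log n_l})=o(1)$. By (9) and (11), the first term of (15) contributes $O\big(e^{-c\nu_l}(\bar x_a+\overline{\log n_l})\big)\lesssim\bar x_a$.

**Step 6: a uniform constant.** By Steps 4 and 5, for every infinite $C>0$ the vector
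$$\big(t,\ R_0/C,\ (\sqrt{U_a}),\ (C\bar x_a),\ (N_i),\ (C\,\overline{\log n_i})\big)$$
satisfies the first-order formula that defines $\mathcal A$. The set of $C$ for which it does so is internal, so it also contains a finite $C\ge1$. ∎

### E. Rounding

**Lemma 6.** For every infinite $t$, some rational good curve has $V(t)\lesssim R(t)$.

*Proof.* Let $X$ be the logarithm of the point in Lemma 5, so that $|X|\lesssim\lambda_0$. Let $h$ be at least as large as every $k$ for which some $\bar x_a$ or $\overline{\log n_i}$ equals $L_k$.

**Expansion.** We write
$$X=\sum_{j=1}^q\omega_jv_j+O(1),\qquad\lambda_0=\omega_1\gg\dots\gg\omega_q\gg1,$$
with real vectors $v_j$, as follows. While the remainder $Y$ is infinite, take $\omega=\lambda_k$ if $\|Y\|_\infty\asymp\lambda_k$ for some $k\le h$, and call this term *regular*. Otherwise take $\omega=\|Y\|_\infty$. Subtract $\omega$ times the standard part of $Y/\omega$. There are at most $h+1$ regular terms, and each other term makes one more coordinate zero, so the process ends.

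By Lemma 3, $X$ is at finite distance from one of the cones. So $(\phi(v_j))_j$ is lexicographically nonnegative for each form $\phi$ defining that cone. Hence, for a small real $\eta>0$, every partial sum $\sum_{j\le q'}\omega'_jv_j$ with $0<\omega'_{j+1}\le\eta\,\omega'_j$ lies in the cone.

**New scales.** Define functions of the horizon by
$$\omega'_j=\begin{cases}\lambda_k&\text{if the term is regular and }\omega_j=\lambda_k,\\\lambda_{h+3j}&\text{if }\omega_j\text{ is deep},\\\eta^j\lambda_k&\text{otherwise, where }k\le h\text{ is largest with }\lambda_k\gg\omega_j.\end{cases}$$
They satisfy the ratio condition for all large horizons. At our $t$, each irregular term has $\omega_j'\gg\omega_j$.

Consider the first irregular term whose $R$-coordinate is nonzero. If there is one and this coordinate is negative, let $q'$ be the preceding index. Otherwise let $q'=q$. In both cases, for small $\eta$, the curve $\exp\big(\sum_{j\le q'}\omega'_jv_j\big)$ has $R$-coordinate $\gtrsim V(t)$ at our $t$. Its first coordinate is the horizon.

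**Condition (5).** The first nonzero term of $\log u_a$ or $\log N_i$, if any, is positive, so the new $u_a$ and $N_i$ are $\gtrsim1$. If no term of $\log y_a$ is kept, the new $y_a$ is $1$. The same holds for $z_i$. Three cases remain.

- *$y_a\asymp L_k$.* Then $\log y_a$ has the single term $\lambda_k$, and $\log u_a\asymp x_a\gg\lambda_k$. The leading term of $\log u_a$ comes earlier, so it is kept and becomes $\gtrsim\lambda_{k-1}=L_k$.
- *$z_i\asymp L_k$.* Then $k\ge2$ and $\log n_i\gg\log L_k$, so $\log N_i\gg\lambda_{k-1}$. The new $\log N_i$ is $\gtrsim\lambda_{k-2}$, which gives $\lg\lg N_i\gtrsim L_k$.
- *$y_a$ or $z_i$ is deep.* Let $j$ index the leading term of its logarithm. Its new value is at most a power of $L_{h+3j}$. The corresponding $\log u_a$ or $\log N_i$ has an earlier leading term, which becomes $\gtrsim\lambda_{h+3j-3}$. So the new $\lg\lg u_a$ or $\lg\lg N_i$ is $\gtrsim L_{h+3j-1}$, which exceeds every power of $L_{h+3j}$.

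The curve is therefore good.

**Rationality.** Keep the signs of the rational affine forms that determine goodness. Keep also the exponents of $R$ that precede its first irrational exponent, or all of them if none is irrational. These conditions define a relatively open rational polyhedron of exponent arrays. A coordinate that takes an irrational value on such a set is not constant on it. So the set has a rational point at which the exponents of $R$ are lexicographically at least as large as before. ∎

### F. End of the proof

List the $R$-coordinates of all rational good curves, over all patterns, as $R_1,R_2,\dots$. Suppose that none satisfies $V\lesssim R_i$ as $t\to\infty$. Any two are eventually comparable, so we can choose $t_n\ge n$ with $V(t_n)\ge n\max_{i\le n}R_i(t_n)$. The infinite number $t=(t_n)_n$ then contradicts Lemma 6.

With (6), it follows that some rational good curve $\sum_{k\le h}\lambda_ke_k$ has
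$$V\asymp R=\prod_{k\le h}L_k^{\alpha_k}.$$
By Lemma 1 this holds on all of $t\ge1$. It remains to locate the exponents.

**Nonnegativity.** We have $\alpha_0\ge0$ because $V\gtrsim1$. Truncate the curve after any index $k$. It stays in its cone. It also still satisfies (5): if the leading term of an unbounded $y_a$ or $z_i$ is kept, then so is the earlier leading term of $u_a$ or $N_i$, and lexicographic inequalities survive truncation. By (6), $\prod_{l\le k}L_l^{\alpha_l}\lesssim R$, which forces $\alpha_{k+1}\ge0$.

**The sum.** Replace each $\lambda_k$ in the curve by $\lambda_k+\lambda_{h+3}$. The curve stays in its cone. Then divide $t,R,y,z$ by $L_{h+3}$, which preserves $\mathcal A$. Each of these coordinates has now been multiplied by $L_{h+3}^{D-1}$, where $D$ is the sum of its exponents. In particular the first coordinate is again $t$.

The quantities $\lg u_a$ and $\lg\lg N_i$ keep their order, which is $1$ or some $L_k$ with $k\le h+2$. If $y_a$ or $z_i$ was equal to this bound, then $D\le1$ and it has not increased. Otherwise it was smaller by at least a positive power of $L_{h+2}$, which absorbs the new factor. So the new curve is good, and (6) gives $R\,L_{h+3}^{\sum_k\alpha_k-1}\lesssim R$. Hence $\sum_k\alpha_k\le1$. ∎

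## Appendix II. Proof of Theorem 4

If $\alpha_0=1$, take two uninformative arms, either of which may be the better one. Now let $\alpha_0<1$ and, without loss of generality, $k\ge1$. Put $\alpha_{k+1}=1-\sum_{i\le k}\alpha_i$ and $f=\prod_{i\le k}L_i^{\alpha_i}$.

**The problem.** A model has parameters $1=\rho_0\ge\rho_1\ge\dots\ge\rho_{k+1}>0$ and signs $\xi_1,\dots,\xi_{k+1}$. Let $c=\prod_{i=0}^{k+1}\rho_i^{\alpha_i}$. The arms are $(i,\pm)$ for $1\le i\le k+1$. Arm $(i,\xi_i)$ has mean reward $1$, and arm $(i,-\xi_i)$ has gap
$$1\quad(i=1),\qquad\min(1,\,c\rho_{i-1}/\rho_i)\quad(2\le i\le k),\qquad c\quad(i=k+1).$$

Let $i^*\le k+1$ be the last index with $\alpha_{i^*}>0$, and let $\eta=\alpha_{i^*}/4$. The arms $(1,\pm)$ have a constant law. All other arms are *informative*: their law is a fixed injective affine image of $(\xi_i\sqrt{\rho_i},\ \rho_i^\eta)_{1\le i\le k+1}$. This problem is semialgebraic.

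**Lower bound.** Let $t$ be large. Take $\rho_i=L_i/t$ for $i\le k$ and $\rho_{k+1}=1/t$, so that $c=f/t$. Let every $m_b$ equal $m=2^{\lfloor\log_2t\rfloor}$, and let $R=mc\asymp f$. Let $p$ be the laws of the model with all signs positive.

For arm $(i,-)$ use this model, and for arm $(i,+)$ use the model with $\xi_i$ flipped. Then $m|p_b-\theta_b|^2\lesssim m\rho_i$. For $i=k+1$ this is $O(1)$, and $u=1$. For $i\le k$ it is $O(L_i)$, and $u\ge\min(t/f,\,L_{i-1}/L_i)$, so $\log u\gtrsim L_i$. This is an $(R,O(1))$-trap for every code, and $V\gtrsim f$.

**Upper bound.** Use the code $w(j\mid\theta,a,i)=2^{-|j-i|}/3$, and consider an $(R,1)$-trap with $R$ larger than a suitable constant. Let $b$ be an informative arm with the largest $m_b$, and write $m=m_b$, so $R\le m\le t$. By (1), an objector $\theta'$ to an arm $a$ satisfies
$$m|p_b-\theta'_b|^2\lesssim\lg\big(m\Delta_a(\theta')/R\big)\ \text{ if }a\text{ is informative},\qquad m|p_b-\theta_b'|^2\lesssim L_1\ \text{ otherwise}.\tag{16}$$

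Let $(\rho,\xi)$ be the objector to $(k+1,+)$. Put $U=mc/R\ge1$ and $y_i=m\rho_i$.

For $i\le i^*$ we have $\rho_i^{\alpha_{i^*}}\ge c\ge1/m$, so $\rho_i^\eta\ge m^{-1/4}$. By (16), the objector $(\rho',\xi')$ to any informative arm has $|\rho_i'^{\,\eta}-\rho_i^\eta|\lesssim\sqrt{\lg m/m}$. Hence $\rho'_i\asymp\rho_i$ for $i\le i^*$, and $c'\asymp c$.

The objector to arm $(i,\xi_i)$ has the opposite $i$-th sign, so its law is at squared distance $\gtrsim\rho_i$ from that of $(\rho,\xi)$. For $1\le i\le i^*$, (16) therefore gives
$$y_1\lesssim L_1,\qquad y_i\lesssim\lg U+\lg(y_{i-1}/y_i)\quad(2\le i\le k),\qquad y_{k+1}\lesssim\lg U.$$
The middle bound implies $y_i\lesssim\lg U+\lg y_{i-1}$. By induction, $y_i\lesssim L_i\lg U$ for $1\le i\le\min(k,i^*)$. Also $y_0\le t$. Since $\alpha_0+\dots+\alpha_{k+1}=1$,
$$R=\frac{mc}U=\frac1U\prod_{i\le i^*}y_i^{\alpha_i}\lesssim\frac{\lg U}{U}\,f\le f.$$
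Thus $V\asymp f$, and Corollary 1 completes the proof. ∎
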